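# DETERMINISTIC PERFECT EQUILIBRIA IN REWARD-POTENTIAL MARKOV GAMES: PERIODICITY, COMPLEXITY, AND MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward-potential Markov games (RPMGs) with additive transitions have deterministic equilibria over every finite horizon. We ask what it takes to keep playing a deterministic equilibrium forever. Exact Markov-perfect ones always exist, but they need not repeat. We give a two-player game with ten states and rational data in which every such equilibrium prescribes a certain action with frequency $(3-\sqrt5)/2$. Whether a periodic one exists is undecidable under switching control, whereas under a single controller one always does. Even with a single controller and constant accuracy, computing the first decision rule is PSPACE-complete. Tractability returns when players may remember past states. A variant of backward induction that rewinds its clock gives a polynomial-time approximation scheme for any number of players. For a fixed discount factor and number of states, it uses $O(n\log(1+\frac1{n\epsilon}))$ bits of memory for $n$ players and accuracy $\epsilon$. This is $O(1/\epsilon)$ however large $n$ is, and we prove a matching lower bound.

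## 1 INTRODUCTION

This paper concerns *reward-potential Markov games*, *cyclic equilibria*, and the *cost of perfect play* over an infinite horizon. These subjects meet in one question: if players never need to randomize over a finite horizon, what do they need in order to avoid randomizing forever? We begin with some background.

*Reward-potential Markov games* are Markov games whose rewards form a potential game at each state. The paper [RPMG] shows that, under additive transitions, backward induction encounters only potential games. It deduces that finite-horizon games have pure equilibria (Theorem 3.4 there). By truncation, it also computes deterministic approximate equilibria of discounted games in polynomial time (Corollary 3.1 there). The truncated policy is an approximate equilibrium as seen from the first step. Near the truncation point and beyond it, players may have much to gain by deviating.

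*Cyclic equilibria* are the natural repair. Zinkevich et al. (2005) exhibited turn-based games without deterministic stationary equilibria. They showed that value iteration finds periodic equilibria in a class of such games, and observed that it does so in nearly all of their random examples. One might therefore expect exact deterministic cyclic equilibria whenever backward induction can be carried out in pure actions.

*The cost of perfect play* is well understood for randomized stationary policies, where approximate equilibria are PPAD-complete (Deng et al., 2021; Daskalakis et al., 2022; Jin et al., 2022; Hansen & Nie, 2025). Hardness persists with a single controller (Farina et al., 2026). Undecidability is known for undiscounted games in which the equilibrium must meet payoff constraints (Ummels & Wojtczak, 2011). On the positive side, finite automata can approximate subgame-perfect equilibria by tracking continuation payoffs on a grid (Kalai & Stanford, 1988; Burkov & Chaib-draa, 2010; see also Abreu et al., 1990). That grid is exponential in the number of players.

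**Outline of our contributions.** For discounted RPMGs with additive transitions, we ask:

$$\text{Is a clock enough to sustain a deterministic equilibrium forever,}\atop\text{and if not, how much must the players remember?}\qquad(\star)$$

An unbounded clock always suffices (Observation 1). A periodic clock may fail to support any exact equilibrium (Theorem 3.1), and no algorithm can tell when it does (Theorem 3.2). These results involve no payoff constraints. They also separate two levels of the transition hierarchy in [RPMG]: they hold under switching control, while single-controller games always have exact periodic equilibria (Theorem 4.1).

Approximation restores periodicity but not efficiency. Requiring the deterministic equilibrium of [RPMG] to be Markov-perfect moves its computation from polynomial time to PSPACE-complete (Theorem 3.3).

A little memory of past states removes this obstacle for any number of players (Theorem 3.4). For a fixed discount factor and number of states, we determine the number of bits required up to a constant factor (Theorem 3.5).

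## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$. The discount factor $\gamma\in(0,1)$ is rational, and $B:=1/(1-\gamma)$. Infinite binary words are ordered lexicographically.

### 2.1 MARKOV GAMES WITH STRUCTURE

A game has $n$ players, a set $\mathcal S$ of $S$ states, a finite joint action set $\mathcal A=\prod_i\mathcal A_i$, rewards $r_i(s,\boldsymbol a)\in[-1,1]$, and a transition kernel $\mathbb P$.

**Definition 2.1** (Additive RPMG). *A game is reward-potential if there is a function $\phi$ such that every unilateral deviation of a player $i$ changes $r_i(s,\cdot)$ and $\phi(s,\cdot)$ equally. It is an additive RPMG if, moreover,*

$$\mathbb P(s'|s,\boldsymbol a)=\sum_{i\in[n]}\omega_{i,s}\,\mathbb P_i(s'|s,a_i)$$

*for kernels $\mathbb P_i$ and weights $\omega_{i,s}\ge0$ with $\sum_i\omega_{i,s}=1$.*

Under *switching control*, each state has a player of weight one, its controller. Under a *single controller*, this is player 1 at every state. A game is *turn-based* if the controller's action also determines all rewards. Turn-based games are additive RPMGs, with the controller's reward as potential.

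All data are rational. The weights and the kernels $\mathbb P_i$ are listed explicitly, and rewards are given by tables or circuits. In our constructions, unassigned transition probability goes to an absorbing state $\dagger$ with zero rewards.

### 2.2 POLICIES, VALUE FUNCTIONS, AND EQUILIBRIA

**Policies.** A *history* is a nonempty finite sequence of states $\tau=(s_1,\dots,s_h)$. A *policy* $\pi$ assigns a joint action to every history. Thus **all policies and equilibria below are deterministic**.

A policy is *Markovian* if $\pi(\tau)=\pi_h(s_h)$ for some *decision rules* $\pi_h:\mathcal S\to\mathcal A$. It is *(eventually) periodic* if the sequence $(\pi_h)$ is. A policy has *$K$ memory states*, or $\log_2K$ bits of memory, if it is produced by a $K$-state automaton that reads the game's states and outputs joint actions.

**Value functions.** We let $V_i^\pi(\tau)\in[-B,B]$ be the expected reward of player $i$ from $\tau$ onward, discounted from the last step of $\tau$. For Markovian policies we write $V_{i,h}(s)$.

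**Definition 2.2** (Perfect equilibrium). *A policy is an $\epsilon$-perfect equilibrium if, after every history, no player can raise her value by more than $\epsilon$ by deviating. Deviations may be randomized and may depend on past states and actions. The equilibrium is exact if $\epsilon=0$. A Markovian $\epsilon$-perfect equilibrium is called $\epsilon$-Markov-perfect.*

We use the standard one-shot deviation principle: if changing a single action never gains more than $\xi$, then the policy is $B\xi$-perfect.

**Stage games.** For a table $\boldsymbol v\in[-B,B]^{n\times S}$, the stage game $G_s(\boldsymbol v)$ has payoffs

$$u_i(\boldsymbol a)=r_i(s,\boldsymbol a)+\gamma\sum_{s'}\mathbb P(s'|s,\boldsymbol a)v_i(s')\in[-B,B].$$

**Fact 2.1** ([RPMG], Lemma D.1). *In an additive RPMG, $G_s(\boldsymbol v)$ has the exact potential*

$$\psi(\boldsymbol a)=\phi(s,\boldsymbol a)+\gamma\sum_i\omega_{i,s}\sum_{s'}\mathbb P_i(s'|s,a_i)v_i(s').$$

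Any two values of $\psi$ differ by at most $2nB$. Repeatedly making a unilateral improvement larger than $\eta$ therefore reaches a pure $\eta$-Nash equilibrium within $2nB/\eta$ moves. We fix a deterministic implementation and call it NE-Oracle.

## 3 MAIN RESULTS

We first study Markovian policies, which have only a clock. We then allow memory.

### 3.1 HARDNESS RESULTS

Our starting point combines Fact 2.1 with two known ideas: closing value iteration into a cycle (Zinkevich et al., 2005), and taking limits of approximate equilibria (Fudenberg & Levine, 1983). The proof is in Appendix A.3.

**Observation 1.** *Every additive RPMG has an exact Markov-perfect equilibrium. For every $\epsilon>0$, it has a periodic $\epsilon$-Markov-perfect equilibrium whose first decision rule is computable in polynomial space.*

Exactness and periodicity cannot always be had together.

**Theorem 3.1.** *For every rational $\gamma\in(0,1)$ there is a two-player turn-based game with ten states, two actions per player and rational data, and a state $o$, with the following property. In every exact Markov-perfect equilibrium, the set of times at which the controller of $o$ is prescribed action $1$ at $o$ has density $\alpha=(3-\sqrt5)/2$. In particular, no such equilibrium is eventually periodic.*

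The proof passes through a class of dynamical systems.

**Definition 3.1** (Switching system). *A switching system in dimension $d$ has modes $a\in\{0,\dots,m-1\}$. Each mode has a rational affine map $T_a(\boldsymbol z)=\mathbf M_a\boldsymbol z+\boldsymbol b_a$ and a rational score vector $\boldsymbol q_a$. We require that $\|\boldsymbol b_a\|_\infty\le1$ and that every row of $\mathbf M_a$ has $\ell_1$-norm at most*

$$\mu:=\frac{\gamma^2}{25Bm^2}.$$

*For a mode sequence $x=x_1x_2\cdots$, let $\boldsymbol z(x)=\lim_kT_{x_1}\circ\dots\circ T_{x_k}(\boldsymbol 0)$. The sequence is admissible if*

$$x_j\in\arg\max_a\ \boldsymbol q_a^\top\boldsymbol z(x_{j+1}x_{j+2}\cdots)\qquad\text{for all }j\ge1.$$

**Lemma 3.1** (Proved in Appendix A.1). *From a switching system one can compute a two-player turn-based game with $4d+2$ states, $m$ actions per player, and a state $o$, such that the following holds. A sequence $a_1a_2\cdots$ is prescribed to the controller at $o$ by some exact Markov-perfect equilibrium if and only if both $a_1a_3\cdots$ and $a_2a_4\cdots$ are admissible. If such a sequence is periodic, the equilibrium can be taken periodic.*

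**Lemma 3.2** (Fibonacci system). *Let $0<\beta\le\mu$ be rational. Consider the system on pairs $(X,Y)$ with*

$$T_0(X,Y)=(\beta X,\ \beta+\beta^2Y),\qquad T_1(X,Y)=(1+\beta X,\ \beta Y),$$

*where mode $0$ has score $X$ and mode $1$ has score $Y$. In an admissible sequence, the number of ones in any $k$ consecutive positions differs from $k\alpha$ by less than $1$.*

**Proof.** For a binary word $y$, put $\langle y\rangle=\sum_{k\ge1}\beta^{k-1}y_k$. Since $\beta<1/2$, this is strictly increasing in $y$. Let $\sigma$ be the substitution $0\mapsto01$, $1\mapsto0$. Prepending a letter $a$ to $y$ transforms the pair $(\langle y\rangle,\langle\sigma(y)\rangle)$ by $T_a$. The maps are contractions, so

$$\boldsymbol z(y)=(\langle y\rangle,\langle\sigma(y)\rangle).$$

Let $f=01001010\cdots$ be the Fibonacci word, the fixed point of $\sigma$. Suppose $y\ne f$, and let $p$ be their longest common prefix. Both $\sigma(y)$ and $f=\sigma(f)$ begin with $\sigma(p)0$, which is longer than $p$. Hence $y$ compares with $\sigma(y)$ exactly as it compares with $f$. This is also true when $y=f$.

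In an admissible sequence, a $0$ is therefore followed by a tail $y\ge f$, and a $1$ by a tail $y\le f$. So every tail $x$ satisfies

$$0f\le x\le1f.\tag{1}$$

It is classical that $f_k=\lfloor(k+1)\alpha\rfloor-\lfloor k\alpha\rfloor$ (Lothaire, 2002, Chapter 2). Thus the first $k$ letters of $0f$ contain $\lfloor k\alpha\rfloor$ ones, and those of $1f$ contain $\lceil k\alpha\rceil$ ones.

We show by induction on $k\ge0$ that a block of length $k$ has fewer than $k\alpha+1$ ones. This holds if the block is a prefix of $1f$. Otherwise, by (1), it has a $0$ at the first position $j$ where it differs from $1f$. Its first $j$ letters then contain $\lceil j\alpha\rceil-1<j\alpha$ ones. By induction, the rest contain fewer than $(k-j)\alpha+1$. The symmetric argument with $0f$ gives more than $k\alpha-1$ ones. □

**Proof of Theorem 3.1.** Apply Lemma 3.1 to the Fibonacci system, with $d=m=2$. By Lemma 3.2, action $1$ has density $\alpha$ among both the odd and the even times. An eventually periodic sequence has rational density. □

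**Remark 1.** Inequality (1) is a known description of Sturmian words (see Allouche & Glen, 2010). The difficulty is to enforce it with rational data. For the one-dimensional contracted rotation $x\mapsto\beta x+\delta\bmod1$, algebraic parameters force a rational rotation number (Laurent & Nogueira, 2018). Our second coordinate replaces the irrational threshold $\langle f\rangle$ by a comparison of the future with its own substitution image.

**Theorem 3.2.** *Fix a rational $\gamma\in(0,1)$. It is undecidable whether a two-player turn-based game has an eventually periodic exact Markov-perfect equilibrium. When one exists, its least possible period is not bounded by any computable function of the size of the game.*

**Proof.** We run a two-counter machine alongside the Fibonacci system and reset both when the machine halts. Simulating counters by piecewise affine maps is standard (see Blondel et al., 2001).

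Let the machine have control states $Q$. From a non-halting state $\ell$ and bits $e_i=\mathbb 1[\text{counter }i>0]$, its program determines a state $\ell'$ and increments $\delta_1,\delta_2\in\{-1,0,1\}$. It never decrements a zero counter. Halting from zero counters is undecidable (Minsky, 1967).

Our system has coordinates $(I_\ell)_{\ell\in Q},U,C_1,C_2,X,Y$ and modes $(\ell,e_1,e_2,x)\in Q\times\{0,1\}^3$. The score of a mode is

$$I_\ell+\sum_{i=1}^2\big(2e_iC_i+(1-e_i)U\big)+(1-x)X+xY,$$

so its four components are optimized separately. Put $\beta=\mu/2$.

- If $\ell$ is not halting, the map sets $I$ to the indicator vector of $\ell'$, $U$ to $\beta U$, and $C_i$ to $\beta(C_i+\delta_iU)$. It updates $(X,Y)$ by the map $T_x$ of Lemma 3.2.
- If $\ell$ is halting, the map is constant. Its value $\boldsymbol z^0$ has $I$ equal to the indicator vector of the start state, $U=1$, and all other coordinates zero.

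Start at $\boldsymbol z^0$ and repeatedly apply a mode of maximum score. Until a halting mode is used, after $t$ applications $I$ indicates the machine's state and $(U,C_1,C_2)=\beta^t(1,c_1,c_2)$, where $c_1,c_2$ are its counters. This follows by induction, because the score chooses $e_i$ by comparing $2c_i$ with $1$.

If the machine halts, this process returns to $\boldsymbol z^0$. Reversing its list of modes and repeating it gives a periodic admissible sequence.

Conversely, take an eventually periodic admissible sequence. If some tail had no halting mode, its $x$-components would be admissible for the Fibonacci system, contradicting Lemma 3.2. So halting modes occur at least twice. Read backward, the modes between two consecutive occurrences form a halting run of the machine.

Lemma 3.1 now gives the first claim. For the second, a tail of an eventually periodic equilibrium is a periodic equilibrium, and a given periodic policy can be tested by rational linear algebra. A computable bound on the period would therefore decide halting. □

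Approximate equilibria can be periodic, but they remain hard to find.

**Theorem 3.3** (Proved in Appendix A.2). *Fix a rational $\gamma\in(0,1)$ and let $\epsilon=\gamma/2^{12}$. Computing the first decision rule of some $\epsilon$-Markov-perfect equilibrium of an additive RPMG is PSPACE-complete. Hardness holds with two players, two actions each, and a single controller. This class also contains games in which every eventually periodic $\epsilon$-Markov-perfect equilibrium has period $2^{\Omega(S)}$.*

### 3.2 EQUILIBRIA WITH MEMORY

Backward induction produces decision rules indexed by a clock that counts down. To keep the clock from running out, we must occasionally rewind it without disturbing anyone's incentives.

A Markovian policy rewinds at all states at once, so it must wait for the whole value table to recur. With memory, only the values at the current state need to recur. Additivity gives a second saving. A player's value matters only in proportion to her recent influence on the transitions, and these influences have a bounded sum.

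For $0<\epsilon\le1$, set

$$\eta=\frac{\epsilon}{11B^2},\qquad\lambda=\frac{1+\gamma}2,\qquad L=\lceil B\ln(1/\eta)\rceil.$$

The *window* $w$ of a history $(s_1,\dots,s_h)$ consists of its last $\min(h,L+1)$ states. For the tables $\boldsymbol v^k$ computed in Algorithm 1, define *influences* and *signatures* by

$$W_i(w)=\sum_{j=1}^{\min(L,h-1)}\lambda^{j-1}\omega_{i,s_{h-j}},\qquad \mathrm{sig}(w,k)=\left(w,\ \Big(\Big\lfloor\frac{W_i(w)\,(v_i^k(s_h)+B)}{\eta}\Big\rfloor\Big)_{i\in[n]}\right).$$

Finally, let $H=(S+1)^{L+1}\big\lceil(1+4B^2/(n\eta))^n\big\rceil$.

---

**Algorithm 1** Backward Induction with a Rewinding Clock

---

1. **Input:** an additive RPMG and an accuracy $\epsilon$.
2. Set $\boldsymbol v^0=\boldsymbol 0$.
3. **For** $k=1,\dots,H$ and each $s\in\mathcal S$:
   - let $\boldsymbol a^k(s)$ be the pure $\eta$-Nash equilibrium of $G_s(\boldsymbol v^{k-1})$ returned by NE-Oracle;
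   - let $v_i^k(s)$ be its payoff to player $i$, rounded toward zero to a multiple of $\eta$.
4. **Return** the policy that starts with clock $c=H$ and repeats:
   - play $\boldsymbol a^c(s)$ at the current state $s$;
   - observe the next state and update the window $w$;
   - set $c\leftarrow\max\{k\le H:\mathrm{sig}(w,k)=\mathrm{sig}(w,c-1)\}$.

---

**Theorem 3.4** (Proved in Appendix A.3). *Algorithm 1 computes an $\epsilon$-perfect equilibrium with at most $K$ memory states, in time polynomial in $K$ and the input size, where*

$$\log K=O\Big(n\log\Big(1+\frac{B^4}{n\epsilon}\Big)+B\log\frac{2B}\epsilon\cdot\log(2S)\Big).$$

*If only $\kappa$ players have positive weight at some state, a variant achieves $K=O\big(S(23B^3/\epsilon)^\kappa\big)$.*

The first term is $O(B^4/\epsilon)$ for every $n$. For fixed $\gamma$ and $\epsilon$, the running time is thus polynomial for any number of players. For fixed $\kappa$, it is also polynomial in $B$ and $1/\epsilon$. The dependence on $n$ and $\epsilon$ cannot be improved.

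**Theorem 3.5** (Proved in Appendix A.4). *Fix a rational $\gamma\in(0,1)$.*

1. *For all $n\ge2$ and $0<\epsilon\le\gamma/800$, there is a two-state, $n$-player additive RPMG in which every $\epsilon$-perfect equilibrium needs $\Omega(n\log(1+\frac1{n\epsilon}))$ bits of memory.*
2. *For two-state additive RPMGs with two actions per player, computing the first joint action of some $\frac{\gamma}{400n}$-perfect equilibrium is PSPACE-hard, with no restriction on memory.*

Note that $\log(1+1/\epsilon)\le n\log(1+\frac1{n\epsilon})$. For fixed $\gamma$ and $S\ge2$, and for $n$ and $\epsilon$ as above, the worst-case answer to $(\star)$ is therefore

$$\Theta\Big(n\log\Big(1+\frac1{n\epsilon}\Big)\Big)\ \text{bits}.$$

The lower bounds concern policies that observe states, as defined in Section 2.2. The equilibrium of Theorem 3.4 remains an equilibrium when actions are observed too.

## 4 APPLICATIONS

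### 4.1 EXACT EQUILIBRIA UNDER A SINGLE CONTROLLER

With a single controller, the potential lets us remove the approximation error altogether.

**Theorem 4.1** (Proved in Appendix A.5). *Consider a single-controller RPMG, with any number of players, whose rewards are integer multiples of $1/\Lambda$ for an integer $\Lambda\ge1$.*

1. *It has a periodic exact Markov-perfect equilibrium.*
2. *An exact perfect equilibrium with $O(SB^3\Lambda)$ memory states can be computed in time polynomial in $B$, $\Lambda$ and the input size.*

The games of Theorem 3.3 have constant $B$ and $\Lambda$. In those same games, an approximate equilibrium with a clock is PSPACE-hard to find, while an exact equilibrium with $\log_2S+O(1)$ bits of memory takes polynomial time.

### 4.2 VALUE ITERATION NEED NOT CYCLE

*Pure value iteration* starts from a table $\boldsymbol v^0$. At step $k$ it selects an exact pure equilibrium $\boldsymbol a^k(s)$ of each $G_s(\boldsymbol v^{k-1})$ and records the payoffs as $\boldsymbol v^k$.

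**Corollary 4.1.** *In the game of Theorem 3.1, the decision rules of pure value iteration are never eventually periodic, whatever the initial table and the tie-breaking.*

**Proof.** Suppose they eventually have period $p$. For a fixed decision rule the update is a $\gamma$-contraction, so the tables converge along each residue class modulo $p$. The update equations and equilibrium inequalities pass to the limit. Playing the cycle of rules in reverse order gives a periodic policy whose values are the limit tables and which has no profitable one-shot deviation. This contradicts Theorem 3.1. □

## 5 CONCLUSIONS

The pure equilibria of additive RPMGs survive the passage to an infinite horizon, but their cost depends on what the players may remember. With only a clock, exact play can be necessarily aperiodic and approximate play is PSPACE-complete. With memory of states, approximate play needs a number of bits that is bounded independently of the number of players.

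**Open problems.**

- Does every additive RPMG with rational data have a *computable* exact Markov-perfect equilibrium?
- Does an exact perfect equilibrium with finite memory always exist under switching control?
- Does Theorem 3.5 hold for policies that also observe past actions?

## REFERENCES

[RPMG] *Nash Equilibria in Reward-Potential Markov Games: Algorithms, Complexity, and Applications.* Manuscript.

D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

J.-P. Allouche and A. Glen. Extremal properties of (epi)Sturmian sequences and distribution modulo 1. *L'Enseignement Mathématique*, 2010.

V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou, and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 2001.

A. Burkov and B. Chaib-draa. An approximate subgame-perfect equilibrium computation technique for repeated games. arXiv:1002.1718, 2010.

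C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991, 2022.

X. Deng, N. Li, D. Mguni, J. Wang, and Y. Yang. On the complexity of computing Markov perfect equilibrium in general-sum stochastic games. arXiv:2109.01795, 2021.

G. Farina, A. Kontogiannis, I. Panageas, and V. Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.

D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory*, 1983.

K. A. Hansen and X. Nie. On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550, 2025.

Y. Jin, V. Muthukumar, and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. arXiv:2204.04186, 2022.

E. Kalai and W. Stanford. Finite rationality and interpersonal complexity in repeated games. *Econometrica*, 1988.

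M. Laurent and A. Nogueira. Rotation number of contracted rotations. *Journal of Modern Dynamics*, 2018.

M. Lothaire. *Algebraic Combinatorics on Words.* Cambridge University Press, 2002.

M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

C. Papadimitriou and N. Vishnoi. On the computational complexity of limit cycles in dynamical systems. arXiv:1511.07605, 2015.

M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. arXiv:1109.4017, 2011.

M. Zinkevich, A. Greenwald, and M. Littman. Cyclic equilibria in Markov games. *NIPS*, 2005.

## A MISSING PROOFS

### A.1 PROOF OF LEMMA 3.1: SIMULATING A SWITCHING SYSTEM

Scale all scores by a common positive factor so that $\|\boldsymbol q_a\|_1\le\mu$. The states are $o$, $\dagger$, and $D_u^\pm,E_u^\pm$ for $u\in[d]$.

To *move to $D$ along* a vector $\boldsymbol p$ means to move, for each $u$, to $D_u^+$ with probability $\max(p_u,0)$ and to $D_u^-$ with probability $\max(-p_u,0)$. Moving to $E$ is defined in the same way. Write $\mathbf M_{a,u}$ for row $u$ of $\mathbf M_a$.

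- At $E_u^\pm$, rewards are zero and play moves to $D_u^\pm$.
- At $o$, player 1 chooses $a$. The rewards are $(0,\ a/m)$, and play moves to $D$ along $\boldsymbol q_a/\gamma$.
- At $D_u^\pm$, player 2 chooses $a$. The rewards are $(\pm b_{a,u},\ -\gamma a^2/(4m^2))$. Play moves to $o$ with probability $a/(2m)$, and to $E$ along
$$\gamma^{-2}\Big(\pm\mathbf M_{a,u}-\frac{\gamma a}{2m}\boldsymbol q_a\Big).$$

The last vector has $\ell_1$-norm at most $2\mu/\gamma^2<1/2$, so the probabilities are valid. Fix a Markovian policy, and let $a_h$ be player 1's action at $o$ at time $h$.

**Player 2.** We have $|V_{2,h+1}(o)-a_{h+1}/m|\le\mu B$. Choosing $a$ at a $D$-state at time $h$ therefore yields

$$\frac{\gamma}{4m^2}\big(a_{h+1}^2-(a-a_{h+1})^2\big),$$

up to an error of at most $\mu B+2\mu B/\gamma\le3\gamma/(25m^2)$. Twice this error is less than $\gamma/(4m^2)$. So player 2 has no profitable one-shot deviation if and only if she plays $a_{h+1}$ at every $D$-state at every time $h$. Call such a policy *synchronized*.

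**Player 1.** In a synchronized policy, define $\boldsymbol z_h$ and $\boldsymbol e_h$ by $V_{1,h}(D_u^\pm)=\pm z_{h,u}+e_{h,u}$. A move to $D$ along $\boldsymbol p$ that arrives at time $h$ has expected value $\boldsymbol p^\top\boldsymbol z_h+|\boldsymbol p|^\top\boldsymbol e_h$.

Expand $V_{1,h}(D_u^\pm)$ for two steps. The two terms in $\boldsymbol q_{a_{h+1}}^\top\boldsymbol z_{h+2}$, one through $o$ and one through $E$, cancel. This leaves

$$\big|V_{1,h}(D_u^\pm)\mp T_{a_{h+1}}(\boldsymbol z_{h+2})_u\big|\le\gamma^2\|\boldsymbol e_{h+2}\|_\infty.$$

Averaging over the two signs gives $\|\boldsymbol e_h\|_\infty\le\gamma^2\|\boldsymbol e_{h+2}\|_\infty$. Values are bounded, so $\boldsymbol e_h=\boldsymbol 0$ for all $h$. Hence $\boldsymbol z_h=T_{a_{h+1}}(\boldsymbol z_{h+2})$, and by contraction $\boldsymbol z_h=\boldsymbol z(a_{h+1}a_{h+3}\cdots)$.

Action $a$ at $o$ at time $h$ thus gives player 1 exactly $\boldsymbol q_a^\top\boldsymbol z(a_{h+2}a_{h+4}\cdots)$. She has no profitable one-shot deviation if and only if both subsequences are admissible.

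Finally, every sequence $(a_h)$ defines a synchronized policy once the irrelevant actions are fixed. This policy is periodic if the sequence is. □

### A.2 PROOF OF THEOREM 3.3: PSPACE-COMPLETENESS

A *network* is a map $F:\{0,1\}^N\to\{0,1\}^N$ in which each coordinate, or *wire*, is the OR or the NOR of two other wires. The two inputs may coincide. A *backward orbit* is a sequence with $\boldsymbol x_h=F(\boldsymbol x_{h+1})$ for all $h\ge1$.

Part (i) below is a version of the known hardness of finding a point on a cycle (compare Papadimitriou & Vishnoi, 2015).

**Lemma A.1.** *(i) For any language in PSPACE, one can map an input in polynomial time to a network and a wire such that, in every backward orbit, the value of that wire in $\boldsymbol x_1$ is the membership bit.*

*(ii) There are networks with $O(k)$ wires whose eventually periodic backward orbits all have period divisible by $2^{k-1}$.*

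**Proof.** Given a circuit for a map $R$ from bit strings to strings of the same length, write it as a layered OR/NOR circuit of depth $\Delta\ge2$. Use $\mathrm{OR}(x,x)$ for copying. Identify its outputs with its inputs, and call these wires the *register*. In a backward orbit of the resulting network, the register at time $h$ is $R$ applied to the register at time $h+\Delta$.

(i) Take a polynomial-space machine that halts in fewer than $2^k$ steps and then stays put, with $k$ polynomial in the input length. The register holds a configuration, a counter modulo $2^k$, and an answer bit.

The map $R$ always increments the counter. If the counter was nonzero, it advances the configuration and keeps the bit. Invalid configurations are advanced arbitrarily. If the counter was zero, it sets the bit according to whether the configuration accepts and restores the initial configuration.

From any starting string, the bit is correct from the second reset onward. The register at time $1$ lies in the image of every iterate of $R$, so its bit is correct.

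(ii) On bits $(b_j,c_j)_{j\in[k]}$, let $R$ set $b_j'=b_j\oplus c_j$, $c_1'=1$, and $c_{j+1}'=b_j\wedge c_j$. This has constant depth and linear size. A backward orbit with eventual period $p$ yields a point fixed by $R^p$.

During $p$ steps from this point, let $N_j$ count the steps with $c_j=1$. Then $N_1=p$. The bit $b_j$ flips at exactly those steps and returns to its initial value, so it equals $1$ at half of them. Hence $N_{j+1}=N_j/2$, and $2^{k-1}$ divides $p$. □

**Proof of Theorem 3.3.** The upper bound is Observation 1. For hardness we simulate a network, using stop-or-continue gates similar to those of Hansen & Nie (2025).

Let $g=\gamma/64$. The states are the wires and $\dagger$. At a wire, the controller chooses $a\in\{0,1\}$ and player 2 chooses $b\in\{0,1\}$. The action *go* is $a=1$ at an OR wire and $a=0$ at a NOR wire. The other action is *stop*.

Going moves to each of the wire's two inputs with probability $1/128$. Stopping moves to $\dagger$. The rewards are

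$$r_2=\frac g{16}\mathbb 1[a=b],\qquad r_1=\frac g{16}\mathbb 1[a=b]+\frac g8\mathbb 1[a=\text{stop}]+\frac b2.$$

They have the potential $r_1-b/2$.

Consider an $\epsilon$-Markov-perfect equilibrium, where $\epsilon=g/64$. Let $x_h(u)$ be the controller's action at wire $u$ and time $h$. Player 2 always matches it, since otherwise she could gain $g/16$. The controller's values lie in $[0,1]$, and hence

$$0\le V_{1,h}(u)-x_h(u)/2\le2g.$$

If some input of a wire equals $1$ in $\boldsymbol x_{h+1}$, going at time $h$ has discounted continuation value at least $g/4$. Switching from stop to go would gain at least $g/4-g/8-g/16>\epsilon$.

If both inputs equal $0$, that continuation value is at most $2g^2\le g/32$. Switching from go to stop would gain at least $g/8-g/32-g/16>\epsilon$.

Thus $\boldsymbol x_h=F(\boldsymbol x_{h+1})$ for every $h$, and Lemma A.1 gives both claims. □

### A.3 PROOFS OF THEOREM 3.4 AND OBSERVATION 1

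**Auxiliary lemma.** Define $\boldsymbol a^k$ and $\boldsymbol v^k$ for all $k$ as in Algorithm 1. A *clock rule* assigns an integer $c(\tau)\ge1$ to every history. Its policy plays $\boldsymbol a^{c(\tau)}(s)$ after a history $\tau$ ending in $s$. The *jump* of player $i$ at the history $\tau s'$ is

$$J_i(\tau s')=v_i^{c(\tau s')}(s')-v_i^{c(\tau)-1}(s').$$

**Lemma A.2.** *Suppose that $\omega_{i,s}|J_i(\tau')|\le\eta\lambda^{1-j}$ for every player $i$, every history $\tau$ ending in $s$, and every extension $\tau'$ of $\tau$ by $j\in[L]$ states. Then the policy $\pi$ of the clock rule is $11B^2\eta$-perfect. Moreover, for all such $i$ and $\tau$ and every $s'$,*

$$\omega_{i,s}\,\big|V_i^\pi(\tau s')-v_i^{c(\tau)-1}(s')\big|\le5B\eta.\tag{2}$$

**Proof.** Fix $i$. For any history $\rho$, put $d(\rho s')=V_i^\pi(\rho s')-v_i^{c(\rho)-1}(s')$. Comparing the Bellman equation for $V_i^\pi$ with the definition of the tables gives

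$$|d(\tau')|\le|J_i(\tau')|+\eta+\gamma\max_{s''}|d(\tau's'')|.$$

Fix $\tau$ ending in $s$. Let $d_j$ be the maximum of $\omega_{i,s}|d(\tau')|$ over the extensions $\tau'$ of $\tau$ by $j$ states. Then $d_j\le\eta\lambda^{1-j}+\eta+\gamma d_{j+1}$ for $j\le L$, and $d_{L+1}\le2B$. Therefore

$$d_1\le\frac{\eta}{1-\gamma/\lambda}+B\eta+2B\gamma^L\le5B\eta,$$

using $1/(1-\gamma/\lambda)\le2B$ and $\gamma^L\le\eta$. This is (2).

By additivity, a one-shot deviation of player $i$ at $\tau$ changes the next-state distribution by at most $2\omega_{i,s}$ in $\ell_1$-norm. It gains at most $\eta$ in $G_s(\boldsymbol v^{c(\tau)-1})$. Its true gain is therefore at most $\eta+2\gamma d_1\le11B\eta$. The one-shot deviation principle completes the proof. □

**Proof of Theorem 3.4.**

*Counting signatures.* There are at most $(S+1)^{L+1}$ windows. Each satisfies $\sum_iW_i(w)\le1/(1-\lambda)=2B$. By the AM–GM inequality, the number of signatures with window $w$ is at most

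$$\prod_{i\in[n]}\Big(1+\frac{2BW_i(w)}\eta\Big)\le\Big(1+\frac{4B^2}{n\eta}\Big)^n.$$

So there are at most $H$ signatures in all.

*The clock never runs out.* Let

$$Z_k=\{\mathrm{sig}(w,j):w\text{ a window},\ k\le j\le H\}.$$

Then $Z_0\supseteq\dots\supseteq Z_H\ne\emptyset$ and $|Z_0|\le H$. Hence $Z_k=Z_{k+1}$ for some $k<H$.

We claim that the clock always satisfies $c\ge k+1$. This holds initially. If it holds before an update, then $\mathrm{sig}(w,c-1)\in Z_k=Z_{k+1}$. A signature includes its window, so $\mathrm{sig}(w,c-1)=\mathrm{sig}(w,j)$ for some $j\in\{k+1,\dots,H\}$. The updated clock is at least $j$.

*Incentives.* Equality of signatures gives $W_i(w)|J_i(\tau')|\le\eta$, where $w$ is the window of $\tau'$. If $\tau'$ extends a history ending in $s$ by $j\in[L]$ states, then $W_i(w)\ge\lambda^{j-1}\omega_{i,s}$. Lemma A.2 applies, and the policy is $\epsilon$-perfect.

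*Resources.* The memory consists of a window and a clock, which gives the stated bound on $K$. The algorithm makes $HS$ oracle calls, each polynomial in the input size and $B/\eta\le H$. The automaton can then be tabulated in polynomial time.

*The variant.* Let the window be the current state alone. Set $W_i=1$ for the $\kappa$ players who have positive weight somewhere, and $W_i=0$ for the rest. There are at most $S(1+2B/\eta)^\kappa$ signatures, and we take $H$ to be the ceiling of this number. All jumps of the $\kappa$ players are at most $\eta$ in absolute value, so the same proof applies. Only the clock needs to be stored. □

**Proof of Observation 1.** The map $\boldsymbol v^{k-1}\mapsto\boldsymbol v^k$ is deterministic and acts on at most $N=\lceil1+2B/\eta\rceil^{nS}$ tables. Hence $\boldsymbol v^{N+p}=\boldsymbol v^N$ for some $p\in[N]$.

Let the clock start at $N+1$ and count down, jumping to $N+p$ whenever it would reach $N$. All jumps $J_i$ vanish. By Lemma A.2, this periodic Markovian policy is $\epsilon$-perfect. Its first rule $\boldsymbol a^{N+1}$ is computable in polynomial space, by keeping only the latest table and a counter.

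Markovian policies form a compact space in the product topology, and each one-shot gain is a continuous function of the policy. Any limit point of these equilibria as $\epsilon\to0$ is therefore exact. □

### A.4 PROOF OF THEOREM 3.5: LOWER BOUNDS WITH MEMORY

**Lemma A.3.** *Let $F$ map $\{0,\dots,m-1\}^n$ to itself, with $F_i(\boldsymbol a)$ independent of $a_i$. There is an additive RPMG with states $\{s,\dagger\}$ and the following property. If $\epsilon<\gamma/(48nm^3)$, and $\boldsymbol a_h$ is the action of an $\epsilon$-perfect equilibrium after the history $s^h=(s,\dots,s)$, then $\boldsymbol a_h=F(\boldsymbol a_{h+1})$ for all $h$.*

**Proof.** Put $g=\gamma/(12m)$ and define

$$r_i(s,\boldsymbol a)=\frac{F_i(\boldsymbol a)}m-\frac{g\,a_i^2}{2nm^2},\qquad\mathbb P(s|s,\boldsymbol a)=\frac1n\sum_{i\in[n]}\frac{g\,a_i}{\gamma m}.$$

The transitions are additive, and $-\sum_iga_i^2/(2nm^2)$ is a potential for the rewards.

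The discounted probability of staying at $s$ is at most $g$, so all values are at most $2$ in absolute value. Consequently $y:=mV_i^\pi(s^{h+1})$ satisfies $|y-F_i(\boldsymbol a_{h+1})|\le3gm\le1/4$.

As a function of her own action at $s^h$, player $i$'s payoff is a constant minus $g(a_i-y)^2/(2nm^2)$. Any action other than $F_i(\boldsymbol a_{h+1})$ therefore loses at least

$$\frac g{2nm^2}\Big(\frac9{16}-\frac1{16}\Big)=\frac\gamma{48nm^3}>\epsilon.\qquad\square$$

**Proof of Theorem 3.5.** Part 2 follows by applying Lemma A.3, with $m=2$, to the networks of Lemma A.1(i).

For part 1, use an even number $n'\le n$ of players, and give the others zero weights and rewards. Read a joint action as a pair $(x,y)$ of base-$m$ integers modulo $N=m^{n'/2}$, and let $F(x,y)=(y,x+1)$. No output digit depends on the corresponding input digit.

A policy with $K$ memory states is eventually periodic along the histories $s^h$, with some period $p\le K$. By Lemma A.3, $F^p$ then has a fixed point. Since $F^{2p}(x,y)=(x+p,y+p)$, the number $N$ divides $p$. Thus

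$$\log K\ge\frac{n'}2\log m\qquad\text{whenever }48n'm^3\epsilon<\gamma.$$

If $n\epsilon\le\gamma/400$, take $n'=2\lfloor n/2\rfloor$ and the largest permitted $m$. Then $m\ge2$ and $m=\Theta((n\epsilon)^{-1/3})$, which gives the bound.

Otherwise take $n'=2\lfloor\gamma/(800\epsilon)\rfloor$ and $m=2$. This gives $\Omega(1/\epsilon)$ bits, which suffices because $n\log(1+\frac1{n\epsilon})=O(1/\epsilon)$. □

### A.5 PROOF OF THEOREM 4.1: EXACTNESS UNDER A SINGLE CONTROLLER

Set $\eta=1/(34B^2\Lambda)$. Strengthen NE-Oracle so that it stops only when no joint change by the controller and at most one other player raises $\psi$ by more than $\eta$. The effect of such a change on $\psi$ is a sum of two unilateral payoff differences. The oracle still makes at most $2nB/\eta$ moves, each found in polynomial time.

With this oracle, let $\pi$ be the periodic policy of Observation 1 for part 1. For part 2, let $\pi$ be the policy of Theorem 3.4 with $\kappa=1$. In both cases Lemma A.2 applies.

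Keep the memory updates and the actions of players $2,\dots,n$. The controller now faces a finite discounted Markov decision process on pairs of memory and game states. Replace her actions by an optimal deterministic stationary policy of this process, and call its value $V^*$. The new policy uses the same memory, and in part 1 it is still periodic and Markovian. The controller has no profitable deviation. It remains to check the other players.

Since $\pi$ is $11B^2\eta$-perfect, we have $0\le V^*-V_1^\pi\le11B^2\eta$. Together with (2), this gives

$$\big|V^*(\tau s')-v_1^{c(\tau)-1}(s')\big|\le16B^2\eta.$$

Fix a history $\tau$ ending in $s$, and let $\psi$ be the potential of $G_s(\boldsymbol v^{c(\tau)-1})$. Let $(a,\boldsymbol b)$ be the old joint action and $(a',\boldsymbol b)$ the new one. The action $a'$ is optimal with continuation $V^*$, so

$$\psi(a',\boldsymbol b)\ge\psi(a,\boldsymbol b)-32B^2\eta.$$

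Suppose a player $j\ge2$ changes $\boldsymbol b$ to $\boldsymbol b'$. She does not affect the transitions, so her one-shot gain is

$$r_j(s,a',\boldsymbol b')-r_j(s,a',\boldsymbol b)=\psi(a',\boldsymbol b')-\psi(a',\boldsymbol b).$$

The strengthened oracle guarantees $\psi(a',\boldsymbol b')\le\psi(a,\boldsymbol b)+\eta$. Her gain is therefore at most $33B^2\eta<1/\Lambda$. It is an integer multiple of $1/\Lambda$, so it is at most zero, and the new policy is an exact perfect equilibrium.

In part 2 it has $O(SB/\eta)=O(SB^3\Lambda)$ memory states, and the decision process is solved in polynomial time by linear programming. □
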